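\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bfb}{\boldsymbol{b}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\bfd}{\boldsymbol{d}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfzero}{\boldsymbol{0}}
\newcommand{\minimize}{\text{minimize}}
\newcommand{\st}{\text{subject to}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A counting proof for the primal-simplex based\\ Tardos' algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In 2014 Mizuno, Sukegawa, and Deza showed that a primal-simplex version of Tardos' algorithm is strongly polynomial on totally unimodular instances whose auxiliary problems are non-degenerate. Their proof relies on the sensitivity theorem of Cook, Gerards, Schrijver, and Tardos and on the pivot bound of Kitahara and Mizuno. We give a short, self-contained proof that assumes neither result and makes no use of duality. The pivots are counted by the pigeonhole principle, and the bound on their number drops from $O(m^4n^4\log n)$ to $O(m^2n^{7/2}\log n)$.
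\end{abstract}

\noindent
{\bf Keywords}:~Tardos' algorithm, Dantzig's rule, total unimodularity, distinct subset sums

\section{Introduction}\label{sec:Intro}

Tardos~\cite{Ta86} showed in 1986 that $\min\{\bfc^\top\bfx \,|\, A\bfx=\bfb,\,\bfx\ge\bfzero\}$ can be solved in a number of arithmetic operations polynomial in the size of $A$ alone. Her method solves problems with rounded data, each of which reveals part of an optimal basis. Orlin~\cite{Or86} gave a version that detects variables positive at the optimum, and Mizuno~\cite{Mi14} gave one in which the rounded problems are handled by the simplex method. Mizuno, Sukegawa, and Deza~\cite{MSD15} merged the two. They proved that the resulting algorithm is strongly polynomial when $A$ is totally unimodular and no auxiliary problem is degenerate, and later extended it to integer matrices~\cite{MSD18}. A strongly polynomial algorithm for general linear programming was announced by OpenAI in 2026, see Li, Tang, and Fang~\cite{LTF26}, but it follows a different approach and does not bound the pivots considered here.

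The analysis in~\cite{MSD15}, which is the simplest we know of, has two main imported ingredients. Correctness comes from the sensitivity theorem of Cook, Gerards, Schrijver, and Tardos~\cite{CGST86}, applied after a conversion to inequality form. The running time comes from a theorem of Kitahara and Mizuno~\cite{KiMi13}, which builds on Ye~\cite{Ye11}. That theorem is proved by showing that the optimality gap contracts, using an optimal dual solution to single out a variable, and showing that this variable eventually vanishes for good.

We prove the theorem of~\cite{MSD15}, for the same algorithm, from elementary facts on linear algebra, polyhedra, and the simplex tableau. There are three simplifications. First, the pivots are counted without a dual solution and without tracking any variable: gaps that keep halving have distinct subset sums, and a small box does not contain enough integer points to produce many such sums. This count also covers unbounded auxiliary problems, which the statement in~\cite{KiMi13} excludes. Second, the sensitivity theorem gives way to the remark that one polyhedron is bounded. Third, one distance estimate yields both the progress of the algorithm and the size of the basic solutions, and this accounts for the better bound.

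Several of the ideas are borrowed. The contraction of the gap is from~\cite{KiMi13}, except that we measure the gap from the last iterate. That a linear function admits only short halving sequences of values on small integer vectors is an observation of Goemans, used by Radzik~\cite{Ra98} for fractional optimization. Counting distinct subset sums is classical, see Erd\H{o}s~\cite{Er56}, and a count of this kind also occurs in~\cite{LTF26}. The lower bound in Lemma~\ref{lem:Scale} is that of~\cite{MSD15}. The cone of sign-compatible vectors in Lemma~\ref{lem:Reduction} is the device of~\cite{CGST86}, and proximity estimates of the form obtained there are known for general matrices~\cite{DNV20,ENV21}. Whatever we need from these works is proved below.

\section{The primal-simplex based Tardos' algorithm}\label{sec:Alg}

\subsection{Formulation and main result}

Let $A\in\bbR^{m\times n}$ have rank $m$ and be totally unimodular, so that every square submatrix has determinant $0$ or $\pm1$. Given $\bfb\in\bbR^m$ and $\bfc\in\bbR^n$, the problem to solve is
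\begin{equation}\label{P}
\begin{array}{ll}
\minimize & \bfc^\top\bfx\\
\st & A\bfx=\bfb,\ \bfx\ge\bfzero.
\end{array}
\end{equation}
We keep the convention of~\cite{MSD15} that (\ref{P}) has at most one optimal solution. It can be enforced by adding $(\epsilon,\epsilon^2,\dots,\epsilon^n)$ to $\bfc$ for a small $\epsilon>0$. Carrying $\epsilon$ symbolically multiplies the work by $O(n)$, and none of our estimates depends on $\bfc$. A problem is \emph{non-degenerate} if no basic feasible solution has a basic variable equal to zero. \emph{Dantzig's rule} selects an entering variable of most negative reduced cost.

\begin{thm}\label{thm1}
Suppose that $A$ is totally unimodular and that every auxiliary problem is non-degenerate. Then the algorithm of Section~\ref{sec:Steps} is correct and strongly polynomial, and its simplex calls make $O(m^2n^{7/2}\log n)$ pivots in total.
\end{thm}

\noindent
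The proof is given in Section~\ref{sec:Proof}.

\subsection{The algorithm of Mizuno, Sukegawa, and Deza}\label{sec:Steps}

\begin{description}

\item[Step 0 (initialization):] $\:$\\
Start with $\bar K=\emptyset$ and $K=\{1,\dots,n\}$.

\item[Step 1 (reduction):] $\:$\\
Extend $\bar K$ to a basis $B=\bar K\cup L$ of $A$, with $L\subseteq K$. Multiplication by $A_B^{-1}$ turns $A\bfx=\bfb$ into
\[
\bfx_{\bar K}+F\bfx_K=\bff,\qquad E\bfx_K=\bfb',
\]
where $E$ has $m'=m-|\bar K|$ rows and $n'=n-|\bar K|$ columns, and $E_L=I$. With $\bfc'=\bfc_K-F^\top\bfc_{\bar K}$, the \emph{reduced} problem is
\begin{equation}\label{smallP}
\begin{array}{ll}
\minimize & {\bfc'}^\top\bfx'\\
\st & E\bfx'=\bfb',\ \bfx'\ge\bfzero.
\end{array}
\end{equation}

\item[Step 2 (scaling and rounding):] $\:$\\
Stop if $\bfb'=\bfzero$. Otherwise put $k=\|E^\top(EE^\top)^{-1}\bfb'\|_2/(m'+(n')^2)$, and run the two-phase simplex method with Dantzig's rule on the \emph{rounded} problem
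\begin{equation}\label{roundP}
\begin{array}{ll}
\minimize & {\bfc'}^\top\bfx'\\
\st & E\bfx'=\lceil\bfb'/k\rceil,\ \bfx'\ge\bfzero.
\end{array}
\end{equation}
Stop if (\ref{roundP}) is infeasible or unbounded. Otherwise the method returns an optimal basis $L''$ with basic solution $\bfx''$. Stop if the basis $\bar K\cup L''$ is optimal for (\ref{P}).

\item[Step 3 (iteration):] $\:$\\
Move $J=\{i\in K \,|\, x''_i\ge n'\}$ from $K$ to $\bar K$. Stop if $|\bar K|=m$, and otherwise return to Step 1.
\end{description}

\subsection{Annotations of the algorithm}\label{sec:Notes}

Up to a constant in the objective, (\ref{smallP}) is (\ref{P}) without the constraints $\bfx_{\bar K}\ge\bfzero$. In~\cite{MSD15} the same equations are reached by two successive eliminations, which affects neither $k$ nor any reduced cost. The numerator of $k$ is the least Euclidean norm of a solution of $E\bfx'=\bfb'$. Hence the affine space $\{\bfx' \,|\, E\bfx'=\bfb'/k\}$ lies at distance $m'+(n')^2$ from the origin.

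The \emph{auxiliary problems} are those solved in the two phases of Step 2. Phase one appends at most $m'$ signed unit columns to $E$, so as to have a feasible basis at hand, and minimizes the sum of the new, artificial variables. If the minimum is zero, then by non-degeneracy no artificial variable is basic, and Phase two solves (\ref{roundP}) from the basis found.

The algorithm either stops with a basis verified to be optimal, or draws one of the following conclusions.
\begin{itemize}
\setlength{\itemsep}{0em}
\item[(a)] If (\ref{roundP}) is infeasible, then (\ref{P}) is infeasible.
\item[(b)] If (\ref{roundP}) is unbounded, then (\ref{P}) has no optimal solution.
\item[(c)] If $\bfb'=\bfzero$ in the first iteration, that is, if $\bfb=\bfzero$, then $\bfzero$ is optimal unless (\ref{P}) is unbounded.\footnote{As in~\cite{MSD15}, the algorithm halts at once on this input. The two cases can be told apart by one further auxiliary problem, namely (\ref{smallP}) with the all-ones right-hand side. It is feasible and has the same rays as (\ref{P}), and if it is non-degenerate then Lemma~\ref{lem:Count} applies with $\gamma=m$.} If $\bfb'=\bfzero$ in a later iteration, then $(\bfx_{\bar K},\bfx_K)=(\bff,\bfzero)$ is optimal when $\bff\ge\bfzero$, and (\ref{P}) is infeasible otherwise.
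\item[(d)] If $|\bar K|=m$ in Step 3, then (\ref{P}) is infeasible.
\end{itemize}

\section{Proof of Theorem~\ref{thm1}}\label{sec:Proof}

For $S\subseteq K$ with $|S|=m'$, the block form of $A_B^{-1}A$ gives
\[
\det E_S=\pm\det A_{\bar K\cup S}\in\{0,\pm1\}.
\]
In particular $\bar K\cup L''$ is a basis of $A$. Since $J\subseteq L''$, the extension in Step 1 is always possible.

Let $M$ be $E$ or the matrix of Phase one. Every column of $M$ is a column of $E$ up to sign, so by Cramer's rule $M_S^{-1}M$ has entries $0,\pm1$ for every basis $S$ of $M$. The same holds for its submatrix $M_S^{-1}$. Thus the basic solutions of the auxiliary problems are integral. Moreover, for any vector $\bfv$, the formula $\bfw_S=M_S^{-1}M\bfv$ shows that
\begin{equation}\label{basic}
\text{every basic solution $\bfw$ of $M\bfw=M\bfv$ satisfies $\|\bfw\|_\infty\le\|\bfv\|_1$.}
\end{equation}

Define the rounding error $\bfd\in\bbR^K$ by $\bfd_L=\lceil\bfb'/k\rceil-\bfb'/k$ and $\bfd_{K\setminus L}=\bfzero$. Then
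\[
\bfd\ge\bfzero,\qquad \|\bfd\|_2\le\|\bfd\|_1<m',\qquad E\bfd=\lceil\bfb'/k\rceil-\bfb'/k.
\]
The first lemma shows that there are at most $m$ iterations, and that their basic solutions are small.

\begin{lem}\label{lem:Scale}
The set $J$ is non-empty, and the basic solutions of the auxiliary problems have $l_\infty$-norm at most $3n^{5/2}$.
\end{lem}
\begin{proof}
Rounding translates the affine space $\{\bfx' \,|\, E\bfx'=\bfb'/k\}$ by $\bfd$, and so changes its distance from the origin by less than $m'$. The shortest solution $\bfv$ of $E\bfv=\lceil\bfb'/k\rceil$ therefore satisfies
\[
(n')^2<\|\bfv\|_2<(n')^2+2m'\le 3n^2 .
\]
The lower bound gives $\|\bfx''\|_\infty\ge\|\bfx''\|_2/n'>n'$, so $J\neq\emptyset$. The upper bound gives $\|\bfv\|_1\le 3n^{5/2}$. Now apply (\ref{basic}), padding $\bfv$ with zeros for Phase one.
\end{proof}

The second lemma shows that the reduction is safe.

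\begin{lem}\label{lem:Reduction}
If $(\ref{P})$ has an optimal solution $\bfx^*$, then throughout the algorithm $x^*_i>0$ for all $i\in\bar K$, and $\bfx^*_K$ is the only optimal solution of $(\ref{smallP})$.
\end{lem}
\begin{proof}
Assume that $\bfx^*$ is positive on $\bar K$ when an iteration begins, as is vacuously true of the first. The constraints dropped in (\ref{smallP}) are then slack at $\bfx^*$. So $\bfx^*_K$ is a strict local minimizer of (\ref{smallP}), and by convexity its only minimizer. It remains to show, if Step 3 is reached, that $\bfy=\bfx^*_K/k$ is positive on $J$. Note that $\bfy$ is the only minimizer for the right-hand side $\bfb'/k$.

Let $C$ be the cone of vectors $\bfw$ in which each $w_i$ is a non-negative multiple of $x''_i-y_i$. The polyhedron
\[
Q=\{\bfw\in C \,|\, E\bfw=E\bfd\}
\]
contains $\bfx''-\bfy$. If $Q$ were unbounded, some non-zero $\bfw\in C$ would satisfy $E\bfw=\bfzero$. For small $\lambda>0$, both $\bfy+\lambda\bfw$ and $\bfx''-\lambda\bfw$ would lie coordinatewise between $\bfy$ and $\bfx''$, and hence be non-negative. The unique optimality of $\bfy$ would give ${\bfc'}^\top\bfw>0$, and the optimality of $\bfx''$ would give ${\bfc'}^\top\bfw\le0$, a contradiction.

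So $Q$ is the convex hull of its vertices. After negating some variables and deleting those fixed at zero, $Q$ is in standard form, so its vertices are basic solutions of $E\bfw=E\bfd$. By (\ref{basic}), $\|\bfx''-\bfy\|_\infty\le\|\bfd\|_1<n'$, whence $y_i>0$ for $i\in J$.
\end{proof}

\begin{cor}\label{cor:Stop}
Conclusions {\rm(a)--(d)} of Section~\ref{sec:Notes} are correct.
\end{cor}
\begin{proof}
If $\bfx$ is feasible for (\ref{P}), then $\bfx_K/k+\bfd$ is feasible for (\ref{roundP}), which gives (a). An improving ray of (\ref{roundP}) is also one of (\ref{smallP}), so Lemma~\ref{lem:Reduction} gives (b). The case $\bfb=\bfzero$ of (c) holds because the feasible set is a cone.

In the remaining cases the first rounded problem had an optimal solution. It has the same improving rays as (\ref{P}), so either (\ref{P}) is infeasible or $\bfx^*$ exists. If $\bfb'=\bfzero$, a unique minimizer of (\ref{smallP}) must be $\bfzero$. Then $\bfx^*$ can only be $(\bff,\bfzero)$, which gives (c). In case (d), the final set $\bar K$ is the basis just rejected in Step 2. Its reduced costs are those of $L''$, which are non-negative, so this basis is infeasible. But if $\bfx^*$ existed, it would be a vertex positive on the $m$ indices of $\bar K$, and hence the basic solution of that basis.
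\end{proof}

The last lemma counts the pivots. It does not require an optimal solution to exist.

\begin{lem}\label{lem:Count}
Let $\gamma$ be a positive integer, and consider a non-degenerate problem in standard form, with $\mu$ equations and $\nu$ variables, whose basic feasible solutions lie in $\{0,1,\dots,\gamma\}^\nu$. From any feasible basis, the simplex method with Dantzig's rule stops after at most $2\mu\nu\gamma\log_2(6\nu\gamma)$ pivots.
\end{lem}
\begin{proof}
Write $\bfc$ for the cost vector. Each pivot lowers the cost, so the iterates form a finite sequence $\bfx^0,\dots,\bfx^r$, and we may assume $r\ge1$. Put $\Gamma=\mu\gamma$ and $g_t=\bfc^\top(\bfx^t-\bfx^r)$, so that $g_t>0$ for $t<r$.

For $t<r$, let $\bar{\bfc}$ be the reduced cost vector at $\bfx^t$ and let $-\Delta$ be its least entry. The entering variable rises from $0$ to a positive integer, so $g_t-g_{t+1}\ge\Delta$. Also $g_t=-\bar{\bfc}^\top\bfx^r\le\Delta\|\bfx^r\|_1\le\Delta\Gamma$. Hence $g_{t+1}\le(1-1/\Gamma)g_t$, and any $\Gamma$ consecutive pivots at least halve the gap.

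Let $q=\lceil r/\Gamma\rceil$. Each of the positive numbers $g_0,g_\Gamma,\dots,g_{(q-1)\Gamma}$ exceeds the sum of those after it, so their $2^q$ subset sums are distinct. These numbers are the costs of the vectors $\bfx^{j\Gamma}-\bfx^r$, $0\le j<q$, so the subset sums of these vectors are distinct too. The latter are integer points of $[-q\gamma,q\gamma]^\nu$, and therefore
\[
2^q\le(2q\gamma+1)^\nu\le(3q\gamma)^\nu .
\]
With $s=q/(2\nu)$, this gives $2^{2s}\le6\nu\gamma s\le6\nu\gamma\,2^s$. Thus $s\le\log_2(6\nu\gamma)$, and $r\le q\Gamma=2\mu\nu\gamma s$.
\end{proof}

We can now conclude. The algorithm is correct by Corollary~\ref{cor:Stop}. By Lemma~\ref{lem:Scale} it solves at most $2m$ auxiliary problems, and Lemma~\ref{lem:Count} applies to each with $\mu\le m$, $\nu\le2n$, and $\gamma=\lfloor3n^{5/2}\rfloor$. The total number of pivots is therefore at most
\[
24\,m^2n^{7/2}\log_2\bigl(36\,n^{7/2}\bigr).
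\]
The remaining work is Gaussian elimination and rounding. Rounding needs neither a square root nor a floor operation. Indeed, the entries of $\lceil\bfb'/k\rceil$ are the basic variables for the basis $L$, so they lie in $[-\gamma,\gamma]$. Each is found by binary search over integers $j$, comparing $jk$ with $b'_i$ through signs and squares.

Finally, on rational input all numbers have polynomial size. Every tableau entry is an integer of polynomial magnitude, or a signed sum of entries of $\bfb$ or of $\bfc$. The number $k^2$ is obtained from $\bfb'$ and the inverse of the integer matrix $EE^\top$, whose entries are at most $n$ in absolute value. This proves Theorem~\ref{thm1}. \qed

\end{document}
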